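# The Best and Worst Correlations for Matchings Under Biased Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Vishnoi showed that when two institutions undervalue one group of candidates, aligning their evaluations improves that group's representation in the stable matching. Their proof requires uniform attributes and a common preference order. We determine the extremal correlation structures for any number of institutions, arbitrary capacities and preferences, and every nonnegatively correlated Gaussian copula. We give an exact condition on the score distributions under which independent evaluation minimizes representation, and another under which a single shared evaluation maximizes it. Uniform, exponential and lognormal scores satisfy both. For Pareto scores the conclusion reverses: a shared evaluation is the worst of all designs. For lognormal scores we also find the exact worst case for each weight on a common signal, and show that many small institutions with pairwise correlation $\gamma$ amplify bias by the factor $1/\sqrt\gamma$.

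The main tool is a new strengthening of Slepian's comparison with independence: a Gaussian copula with nonnegative correlations satisfies $C(u^\lambda)\le C(u)^\lambda$ for $0<\lambda\le1$. It also yields the exact form of Nazarov's anti-concentration inequality for nonnegative correlations, in every dimension.

## 1 Introduction

A candidate leaves a matching market empty-handed only if every institution turns her down. The harm done by a biased evaluation therefore depends both on the size of the bias and on how the institutions' judgments are related. Common tests and shared screening algorithms make this relation a design choice.

Kumar and Vishnoi [18] measure the harm by the *representation ratio* $\mathcal R$, the match rate of the disadvantaged group divided by that of the advantaged group. In their market one group's scores are multiplied by $\beta\le1$, and for moderate bias $\mathcal R$ increases as the two institutions become more aligned. It can scale like $\beta^2$ under independent evaluation and like $\beta$ under a shared one. This is notable because shared evaluation, or *monoculture*, is usually regarded as a risk to fairness.

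Their analysis solves for the equilibrium cutoffs regime by regime. That is not feasible with $m$ institutions, $m!$ preference orders and $\binom m2$ correlations, and it leaves open whether the conclusion is peculiar to uniform scores. We ask: *Over all markets, which correlation structures are best and worst for the disadvantaged group, and how does the answer depend on the score distribution?*

**Our contributions.**

1. **Extremal markets.** We characterize the score distributions for which the symmetric independent market has the lowest representation ratio, and those for which monoculture has the highest (Theorem 4.4). For uniform, exponential and lognormal scores, this gives both extremes of $\mathcal R$ for every $m$. For Pareto scores, monoculture has the lowest ratio.

2. **A Gaussian inequality.** We prove that $C(u^\lambda)\le C(u)^\lambda$ holds exactly when all correlations are nonnegative (Theorem 4.2). Consequently, among nonnegatively correlated unit-variance Gaussian vectors with arbitrary means, the i.i.d. vector has the least dispersed maximum (Corollary 4.3).

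3. **The trade-off between bias and correlation.** For lognormal scores, we find the exact worst case for each weight on a common signal (Theorem 4.5) and the amplification of bias in large markets (Theorem 4.6). Section 5 derives interventions whose guarantees do not depend on preferences or on the number of institutions.

## 2 Related work

Multiplicative bias was introduced by Kleinberg and Raghavan [14], who used Pareto scores. Celis, Kumar, Vishnoi and Xu [9] studied it for institutions sharing one evaluation. The closest work is [18], which proves monotonicity in alignment for two institutions with common preferences and examines general preferences numerically.

Castera, Loiseau and Pradelski [7] model correlated rankings by copulas, which separates correlation from the marginal distributions. We adopt this device. They vary the correlation within one group, whereas our groups share a copula and differ in their marginals.

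Kleinberg and Raghavan [15] and Peng and Garg [23, 24] study the welfare effects of monoculture. Peng and Garg show that a large market filters out independent light-tailed noise and is overwhelmed by long-tailed noise. That contrast anticipates our dependence on the score distribution. Our extremal results hold at every finite $m$ and range over all nonnegative correlation matrices. Recent empirical studies of shared hiring algorithms include [3, 4].

Slepian's inequality [25] compares the distribution functions of Gaussian maxima at a fixed threshold, as do Mulgund's recent results on the simplex conjectures [20]. We need to compare their spread. Nazarov's inequality [21, 16, 10] bounds the density of a maximum of $m$ unit-variance Gaussians by $\sqrt{2\log m}+2$. The variance bounds in [12, 13] hold up to constant factors. Cattaneo, Masini and Underwood [8] give sharp anti-concentration bounds over all copulas and over copulas with convex diagonal. To our knowledge, Theorem 4.2 and the exact extremal statement in Corollary 4.3 are new.

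Several proof techniques are borrowed. The entropy identity in Section 6 is the starting point of the martingale proof of the logarithmic Sobolev inequality [6]. The proof of Theorem 4.5 uses the argument by which log-concave convolution preserves the dispersive order [19]. Using hypercontractivity to control small influences, as in Lemma 8.1, is standard [11].

## 3 Model

There are $m$ institutions with capacities $c_j>0$ and total capacity $c$. A continuum of candidates consists of an advantaged group $G_1$ and a disadvantaged group $G_2$, of masses $\nu_1,\nu_2>0$. As in the main results of [18], seats are scarce: $c<\nu_1$.

We write $\varphi,\Phi$ for the standard normal density and distribution function, $Z_0,Z_1,\dots$ for independent standard normals, and $J=\mathbf 1\mathbf 1^\top$. Inequalities and functions of one variable act on vectors coordinatewise.

**Correlated evaluations.** Each candidate draws $X\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with nonnegative entries, possibly singular. Put
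$$P(z)=\Pr[X\le z],\qquad C(u)=P(\Phi^{-1}(u)).$$
Independent evaluation is $\Sigma=\mathrm{Id}$, and monoculture is $\Sigma=J$.

**Bias in evaluations.** Institution $j$ gives a member of $G_g$ the score $F_g^{-1}(\Phi(X_j))$. Here $F_1\le F_2$ are continuous distribution functions, and $F_1$ is strictly increasing on $\{0<F_1<1\}$. Multiplicative bias is the case $F_2(y)=F_1(y/\beta)$.

A cutoff that rejects a fraction $u\in(0,1)$ of $G_1$ rejects the fraction $B(u)=F_2(F_1^{-1}(u))\ge u$ of $G_2$. We use this curve on two scales:
$$T(x)=-\log B(e^{-x}),\qquad b(z)=\Phi^{-1}\big(B(\Phi(z))\big)-z\in[0,\infty].$$
With $T(0)=0$, the function $T$ is continuous and nondecreasing on $[0,\infty)$, and $0\le T(x)\le x$.

We speak of *Gaussian scores* when $b(z)$ is a constant $b\in(0,\infty)$. This covers normal scores with additive bias. It also covers lognormal scores of log-variance $\sigma^2$ with multiplicative bias, where $b=\log(1/\beta)/\sigma$.

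**Stable matching.** Candidates find every institution acceptable. Their strict preferences may depend arbitrarily on their group and scores. A stable matching is given by market-clearing cutoffs $s_1,\dots,s_m$: each candidate joins her favorite institution among those whose cutoff she meets, and every institution is exactly filled [1, Lemma 1]. Our bounds hold for every stable matching.

Let $u_j=F_1(s_j)$. Then $0<u_j<1$, since $u_j=0$ would match all of $G_1$ and $u_j=1$ would leave institution $j$ empty. The unmatched fractions of the two groups are
$$U_1=C(u),\qquad U_2=C(B(u)),$$
and they satisfy
$$\nu_1(1-U_1)+\nu_2(1-U_2)=c. \tag{1}$$
Since $U_1\le U_2\le 1$, it follows that
$$1-c/\nu_1\le U_1\le 1-c/(\nu_1+\nu_2). \tag{2}$$
Conversely, if $\Sigma$ is nonsingular, every $u\in(0,1)^m$ arises in some market. Choose any preferences, set capacities equal to demands, and take $\nu_2$ small enough that $c<\nu_1$.

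**Metrics.** The representation ratio is $\mathcal R=(1-U_2)/(1-U_1)$.

The *symmetric market* with correlation $\gamma$ has $\Sigma=\gamma J+(1-\gamma)\mathrm{Id}$, equal capacities, and uniformly random preferences independent of group and scores. A common cutoff clears it, and we denote the resulting ratio by $\mathcal R_{m,\gamma}$. We abbreviate $\mathcal R_m=\mathcal R_{m,0}$. In that independent market,
$$U_2=H_m(U_1),\qquad\text{where } H_m(U)=B(U^{1/m})^m.$$
Every monoculture has $U_2=B(U_1)$ and hence ratio $\mathcal R_1$. All comparisons are made at the same $\nu_1,\nu_2,c$.

## 4 Main results

**Step 1: Eliminating the preferences.** Preferences and individual capacities affect $\mathcal R$ only through the cutoffs. We therefore seek bounds on $U_2$ in terms of $U_1$ that hold for all cutoffs.

**Lemma 4.1 (Comparison).** *Let $H$ be nondecreasing, and let $\mathcal R_H$ be the ratio at a point $(U,H(U))$ satisfying (1). For every $(U_1,U_2)$ satisfying (1), the difference $\mathcal R-\mathcal R_H$ has the sign of $H(U_1)-U_2$.*

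*Proof.* Along the line (1), both expressions increase strictly with $U_1$, and both vanish at $U_1=U$. ∎

**Step 2: An inequality for Gaussian copulas.** Slepian's inequality says that more correlation raises both $U_1$ and $U_2$ at fixed cutoffs. It does not say which group gains once the cutoffs fall to clear the market. For this we need to know how $C$ changes when all its arguments move.

**Theorem 4.2 (Power inequality).** *A Gaussian copula $C$ satisfies*
$$C(u_1^\lambda,\dots,u_m^\lambda)\le C(u_1,\dots,u_m)^\lambda\qquad\text{for all }u\in[0,1]^m,\ \lambda\in(0,1]$$
*if and only if all its correlations are nonnegative.*

Equality holds both for independence and for monoculture. Letting $\lambda\to0$ recovers Slepian's bound $C(u)\ge\prod_j u_j$.

**Corollary 4.3 (Exact anti-concentration).** *Let $\Sigma$ be a correlation matrix with nonnegative entries, $X\sim N(0,\Sigma)$ and $\mu\in\mathbb R^m$. Put $M=\max_j(X_j+\mu_j)$. For all $y,y^*\in\mathbb R$ and $b\ge0$,*
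$$\Pr[M\le y]\le\Phi(y^*)^m\quad\Longrightarrow\quad\Pr[M\le y+b]\le\Phi(y^*+b)^m.$$
*In particular,*
$$\sup_y\Pr[y<M\le y+b]\le\sup_y\big(\Phi(y+b)^m-\Phi(y)^m\big),\qquad \operatorname{Var}M\ge\operatorname{Var}\max_{1\le j\le m}Z_j.$$
*Both bounds are attained by i.i.d. coordinates.*

**Step 3: Identifying the extremal markets.** The following is our main result. In it, "every market" ranges over all $m$, masses, capacities, preferences and nonnegative correlation matrices.

**Theorem 4.4 (Best and worst correlations).** *Fix the score distributions $F_1,F_2$.*

1. *$\mathcal R\ge\mathcal R_m$ in every market if and only if $T$ is convex.*
2. *$\mathcal R\le\mathcal R_1$ in every market if and only if $b$ is nondecreasing.*
3. *If $T(x)/x$ is nonincreasing, then $\mathcal R\ge\mathcal R_1$ in every market.*

Parts 1 and 3 rest on Theorem 4.2. The bound in part 2 is an application of Gaussian isoperimetry. Table 1 lists the consequences, and every bound in it is attained.

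| Score distribution | Shape of the bias | Conclusion in every market |
|---|---|---|
| Uniform on $[0,1]$, exponential, Weibull, lognormal | $T$ convex, $b$ nondecreasing | $\mathcal R_m\le\mathcal R\le\mathcal R_1$ |
| Fréchet | $T$ linear | $\mathcal R\ge\mathcal R_1=\mathcal R_m$ |
| Pareto with exponent $\alpha$ | $T$ concave | $\mathcal R\ge\mathcal R_1=\beta^\alpha$ |

*Table 1: Extremal markets under multiplicative bias, for every $\beta\in(0,1)$.*

**Step 4: The worst case at each level of alignment.** Call a market *$\gamma$-aligned* if $\Sigma=\gamma J+(1-\gamma)\Sigma'$ for some correlation matrix $\Sigma'$ with nonnegative entries. A common signal then accounts for a share $\gamma$ of the variance of each $X_j$. The remaining signals may be shared among institutions in any pattern.

**Theorem 4.5 (Partial alignment).** *For Gaussian scores, every $\gamma$-aligned market with $m$ institutions satisfies*
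$$\mathcal R_{m,\gamma}\le\mathcal R\le\mathcal R_1.$$
*The guarantee $\mathcal R_{m,\gamma}$ is nondecreasing in $\gamma$ and nonincreasing in $m$.*

**Step 5: The amplification of bias.** For Gaussian scores, define the *effective bias* of a matching by
$$\Delta=\Phi^{-1}(U_2)-\Phi^{-1}(U_1).$$
The market has the same representation ratio as a monoculture with bias $\Delta$.

**Theorem 4.6 (Amplification law).** *Fix $\nu_1,\nu_2,c$, Gaussian scores with bias $b$, and $\gamma\in(0,1)$.*

1. *If all correlations are at least $\gamma$, then $\Delta\le b/\sqrt\gamma$.*
2. *Along any sequence of markets with $\max_jc_j\to0$ and $\Sigma_{jk}\le\gamma$ for all $j\ne k$, we have $\liminf\Delta\ge b/\sqrt\gamma$.*

Thus $\Delta\to b/\sqrt\gamma$ when institutions are small and all pairwise correlations equal $\gamma$, whatever the preferences.

## 5 Analysis and intervention

**Example 1 (Exponential decay).** For uniform scores and $\nu_1=\nu_2=1$, we have $H_m(U)=\min(1,U/\beta^m)$. Theorem 4.4 becomes
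$$\frac{(\beta^m-1+c)_+}{1-\beta^m+c\beta^m}\ \le\ \mathcal R\ \le\ \frac{(\beta-1+c)_+}{1-\beta+c\beta}.$$
For $m=2$, these are the formulas that [18] obtains at zero and full alignment (our $c$ is twice theirs). Take $\beta=0.9$ and $c=0.4$. Monoculture gives $\mathcal R\approx0.65$, and two symmetric independent institutions give $0.41$. With five, no member of $G_2$ is matched.

**Example 2 (Reversal for heavy tails).** For Pareto scores, monoculture is worst. In large markets, partial correlation does better than either endpoint.

**Proposition 5.1.** *For Pareto scores and $\beta<1$, we have $\sup_m\mathcal R_m<1$, whereas $\mathcal R_{m,\gamma}\to1$ as $m\to\infty$ for every $\gamma\in(0,1)$.*

**The limits of monotonicity.** Theorem 4.5 cannot be strengthened to monotonicity in the individual entries of $\Sigma$.

**Proposition 5.2.** *For Gaussian scores, there are two markets that differ only in their correlation matrices, such that the one with entrywise larger correlations has strictly smaller $\mathcal R$.*

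**Planning for a fairness target.** Consider Gaussian scores and a target $\tau\in(0,1)$. Let $b_\tau$ be the bias at which a monoculture has ratio $\tau$. By Theorem 4.6, all markets with correlations at least $\gamma$ achieve $\mathcal R\ge\tau$ if and only if
$$b\le\sqrt\gamma\;b_\tau.$$
For this guarantee, halving the bias is worth the same as quadrupling the correlation.

**Capping applications.** A designer who controls neither bias nor correlation may still limit the number of applications.

**Proposition 5.3.** *Let $T$ be convex. Suppose each candidate applies to a random set of at most $k$ institutions, drawn independently of her group and scores, and let $c\in(0,\nu_1)$ be the mass matched. Then $\mathcal R\ge\mathcal R_k$, for every $m$.*

## 6 Proofs of results for Gaussian copulas

Until the end of the proof of Lemma 6.2, $\Sigma$ is nonsingular with nonnegative entries, so $P$ is smooth and positive. Let $r=\varphi/\Phi$.

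For each $j$, define the linear map $\pi_jy=(y_k-\Sigma_{jk}y_j)_{k\ne j}$. The vector $\pi_jX$ is independent of $X_j$. Let $Q_j$ be its distribution function, with $Q_j=1$ if $m=1$. Conditioning on $X_j$ gives
$$\partial_jP(z)=\varphi(z_j)\,Q_j(\pi_jz). \tag{3}$$

**Lemma 6.1.** *For every $j$ and $z$,*
$$\partial_jP(z)\ \le\ r(z_j)P(z)\ \le\ \sum_k\Sigma_{jk}\,\partial_kP(z).$$

*Proof.* Let $g(x)=Q_j\big((z_k-\Sigma_{jk}x)_{k\ne j}\big)$. This function is nonincreasing because $\Sigma_{jk}\ge0$. Hence
$$P(z)=\int_{-\infty}^{z_j}\varphi(x)g(x)\,dx\ge\Phi(z_j)g(z_j),$$
and (3) gives the first inequality.

For the second, move $z$ along the $j$th column $\Sigma_j$ of $\Sigma$:
$$P(z+\varepsilon\Sigma_j)=\int_{-\infty}^{z_j+\varepsilon}\varphi(x)g(x-\varepsilon)\,dx=\int_{-\infty}^{z_j}\varphi(x+\varepsilon)g(x)\,dx.$$
Differentiating at $\varepsilon=0$ yields
$$\sum_k\Sigma_{jk}\partial_kP(z)=\Phi(z_j)\,\mathbb E[-X_jg(X_j)\mid X_j\le z_j].$$
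The functions $-x$ and $g(x)$ are both nonincreasing. By Chebyshev's association inequality, the right side is at least $\mathbb E[-X_j\mid X_j\le z_j]\,P(z)=r(z_j)P(z)$. ∎

The next lemma is the main step.

**Lemma 6.2 (Entropy bound).** *For every $z\in\mathbb R^m$,*
$$-P(z)\log P(z)\ \ge\ \sum_j\frac{\partial_jP(z)}{\varphi(z_j)}\,\big(-\Phi(z_j)\log\Phi(z_j)\big).$$

*Proof.* Let $W$ be a Brownian motion with covariance $\Sigma$. For $0\le t<1$, set
$$S_t=\frac{z-W_t}{\sqrt{1-t}},\qquad p_t=P(S_t)=\Pr[W_1\le z\mid W_t].$$
Then $p_t$ is a continuous martingale with values in $(0,1)$, and it converges almost surely to the indicator of $\{W_1\le z\}$. Its quadratic variation is
$$d\langle p\rangle_t=(\nabla P^\top\Sigma\nabla P)(S_t)\,\frac{dt}{1-t}.$$
Apply Itô's formula to $p_t\log p_t$, stopped when $p_t\le1/n$ or $t=1-1/n$. Take expectations and let $n\to\infty$. Bounded and monotone convergence give
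$$-P(z)\log P(z)=\frac12\int_0^1\mathbb E\left[\frac{\nabla P^\top\Sigma\nabla P}{P}(S_t)\right]\frac{dt}{1-t}. \tag{4}$$
The same identity for the single coordinate $j$ reads
$$-\Phi(z_j)\log\Phi(z_j)=\frac12\int_0^1\mathbb E\big[\varphi(S_{t,j})\,r(S_{t,j})\big]\frac{dt}{1-t}. \tag{5}$$

Since $\partial_jP\ge0$, Lemma 6.1 and (3) imply
$$\frac{\nabla P^\top\Sigma\nabla P}{P}(S_t)\ \ge\ \sum_j\varphi(S_{t,j})\,r(S_{t,j})\,V_{t,j}, \tag{6}$$
where
$$V_{t,j}=Q_j(\pi_jS_t)=\Pr[\pi_jW_1\le\pi_jz\mid\pi_jW_t]. \tag{7}$$
The variable $V_{t,j}$ is a function of $\pi_jW_t$, so it is independent of $S_{t,j}$. Its mean is $Q_j(\pi_jz)=\partial_jP(z)/\varphi(z_j)$ for every $t$. Substitute (6) into (4), factor out these means, and apply (5). ∎

We now pass to logarithmic coordinates and allow singular matrices. For $x\in[0,\infty)^m$, let $\ell(x)=-\log C(e^{-x})$.

**Lemma 6.3.** *If $\Sigma$ has nonnegative entries, then $\ell$ is nondecreasing and $1$-Lipschitz in each coordinate, and $\ell(\lambda x)\ge\lambda\ell(x)$ for all $\lambda\in[0,1]$.*

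*Proof.* First let $\Sigma$ be nonsingular and $x\in(0,\infty)^m$. Define $z$ by $\Phi(z)=e^{-x}$. The chain rule gives
$$\partial_j\ell(x)=\frac{\partial_jP(z)}{r(z_j)P(z)},$$
which lies in $[0,1]$ by Lemma 6.1. Dividing Lemma 6.2 by $P(z)$ gives $\sum_jx_j\partial_j\ell(x)\le\ell(x)$. Hence $\ell(\lambda x)/\lambda$ is nonincreasing in $\lambda>0$.

The conclusions extend to $x\in[0,\infty)^m$ by continuity. For singular $\Sigma$, apply them to $(1-\varepsilon)\Sigma+\varepsilon\,\mathrm{Id}$, whose copula converges pointwise to $C$ as $\varepsilon\to0$. ∎

*Proof of Theorem 4.2.* For nonnegative correlations, the inequality is the last assertion of Lemma 6.3. It is trivial if some $u_j=0$.

Conversely, suppose the inequality holds. By the union bound, for $u>0$ and small $\lambda$,
$$C(u)\ge C(u^\lambda)^{1/\lambda}\ge\Big(1-\sum_j(1-u_j^\lambda)\Big)^{1/\lambda}\xrightarrow[\lambda\to0]{}\prod_ju_j.$$
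Take $u_j=u_k=1/2$ and all other coordinates equal to $1$. Then $\frac14+\frac1{2\pi}\arcsin\Sigma_{jk}\ge\frac14$, so $\Sigma_{jk}\ge0$. ∎

## 7 Proofs of results for the representation ratio

Write $X_j=\langle w_j,\xi\rangle$, where the $w_j$ are unit vectors and $\xi$ is standard Gaussian. Then $P(z)$ is the Gaussian measure of
$$K(z)=\{y:\langle w_j,y\rangle\le z_j\text{ for all }j\}.$$
The Gaussian isoperimetric inequality [5, 26] states that the $d$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+d)$. Since $K(z+d\mathbf 1)$ contains the $d$-neighborhood of $K(z)$,
$$P(z+d\mathbf 1)\ge\Phi\big(\Phi^{-1}(P(z))+d\big)\qquad(d\ge0). \tag{8}$$

### 7.1 Proof of Theorem 4.4

Given a stable matching, let $x=-\log u$, $z=\Phi^{-1}(u)$ and $L=\ell(x)=-\log U_1>0$. Then $-\log U_2=\ell(T(x))$.

**Part 1.** Let $T$ be convex. By Lemma 4.1 it suffices to prove $U_2\le H_m(U_1)$, that is,
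$$\ell(T(x))\ge m\,T(\ell(x)/m). \tag{9}$$
We prove this for every $x\in[0,\infty)^m$, writing $L=\ell(x)$.

If $T(L/m)=0$, there is nothing to prove. Otherwise take a supporting line of $T$ at $L/m$. Since $T(0)=0$ and $T(y)\le y$ for all $y\ge0$, this line has the form $\lambda(y-d)$ with $0<\lambda\le1$ and $d\ge0$. Since $T\ge0$, we have $T(y)\ge\lambda(y-d)_+$. Lemma 6.3 now gives
$$\ell(T(x))\ \ge\ \ell\big(\lambda(x-d\mathbf 1)_+\big)\ \ge\ \lambda\,\ell\big((x-d\mathbf 1)_+\big)\ \ge\ \lambda(L-md)\ =\ m\,T(L/m).$$

Conversely, suppose $T$ is not convex. By continuity there are $x_1,x_2>0$ with
$$T(x_1)+T(x_2)<2T\big((x_1+x_2)/2\big).$$
A market with two independent institutions and $u_j=e^{-x_j}$ has $U_2>H_2(U_1)$. Hence $\mathcal R<\mathcal R_2$.

**Part 2.** Let $b$ be nondecreasing and put $a=\Phi^{-1}(U_1)$. Since $U_1\le u_j$, we have $z_j\ge a$ for all $j$. By (8),
$$U_2=P(z+b(z))\ge P(z+b(a)\mathbf 1)\ge\Phi(a+b(a))=B(U_1).$$
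This also holds when $b(a)=\infty$. Lemma 4.1 gives $\mathcal R\le\mathcal R_1$.

Conversely, suppose $b(a')<b(a)$ for some $a'>a$. For large $m$, take
$$X_j=\sqrt{1-\sigma^2}\,Z_0+\sigma Z_j,\qquad\sigma=\frac{a'-a}{\sqrt{2\log m}},$$
and a market with $u_j=\Phi(a')$ for all $j$. As $m\to\infty$, $\max_jX_j\to Z_0+a'-a$ in probability. Therefore
$$U_1\to\Phi(a),\qquad U_2\to\Phi(a+b(a'))<B(\Phi(a)).$$
Since $B$ is continuous, $U_2<B(U_1)$ for large $m$. Hence $\mathcal R>\mathcal R_1$.

**Part 3.** Let $\lambda=T(L)/L\in[0,1]$. Since $x_j\le L$, the hypothesis gives $T(x_j)\ge\lambda x_j$. By Lemma 6.3,
$$\ell(T(x))\ge\ell(\lambda x)\ge\lambda L=T(L).$$
Thus $U_2\le B(U_1)$, and $\mathcal R\ge\mathcal R_1$. ∎

### 7.2 Verification of Table 1

Let $\delta=\log(1/\beta)$, and let $G(y)=F_1(e^y)$ be the distribution function of the log-score. We use two criteria.

- If $G$ is smooth with positive density on $\mathbb R$, put $h=G'/G$. At $x=-\log G(y)$ we have $T'(x)=h(y+\delta)/h(y)$. So $T$ is convex whenever $h$ is log-concave.
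- Put $q=G^{-1}\circ\Phi$. Then $b(z)=\sup\{d\ge0:q(z+d)-q(z)\le\delta\}$. So $b$ is nondecreasing whenever $q$ is concave.

*Uniform.* Here $T(x)=(x-\delta)_+$ is convex and $q=\log\Phi$ is concave.

*Lognormal.* Here $b$ is constant and $h$ is a rescaled translate of $r$. The function $r$ is log-concave, since
$$(\log r)''(z)=-1+r(z)(z+r(z))=-\operatorname{Var}(Z_0\mid Z_0\le z)<0.$$

*Exponential and Weibull.* Taking a power of the scores and rescaling reduces both cases to $F_1(y)=1-e^{-y}$, with a different $\beta$. With $w=e^y$, we get $h(y)=w/(e^w-1)$. Thus $(\log h)'(y)=1-w/(1-e^{-w})$, which is decreasing. Also $q(z)=\log\int_{-z}^\infty r$ is concave, because tail integrals of log-concave functions are log-concave.

*Fréchet.* For $F_1(y)=\exp(-y^{-\alpha})$, we get $T(x)=\beta^\alpha x$ and $H_m=B$.

*Pareto.* For $F_1(y)=1-y^{-\alpha}$ on $[1,\infty)$, let $\theta=\beta^\alpha$. Then $1-B(u)=\theta(1-u)$, so $\mathcal R_1=\theta$. The function $T(x)=-\log(1-\theta+\theta e^{-x})$ is concave, so $T(x)/x$ is nonincreasing.

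### 7.3 Proof of Corollary 4.3

For the curve $B(\Phi(z))=\Phi(z+b)$, we have just shown that $T$ is convex. Inequality (9) then says that $P(z+b\mathbf 1)\le H_m(P(z))$ for every $z$. The function $H_m$ is increasing, and $H_m(\Phi(y^*)^m)=\Phi(y^*+b)^m$. Taking $z=y\mathbf 1-\mu$ proves the implication.

Choosing $y^*$ so that the hypothesis is an equality gives the bound on interval probabilities. It also shows that any two quantiles of $M$ are at least as far apart as the corresponding quantiles of $\max_jZ_j$. The variance bound follows, because a variable with quantile function $Q$ has variance $\frac12\int_0^1\!\int_0^1(Q(v)-Q(v'))^2\,dv\,dv'$. ∎

### 7.4 Proof of Theorem 4.5

The upper bound and the case $\gamma=0$ follow from Theorem 4.4. The case $\gamma=1$ is monoculture.

For $0<\gamma<1$, write $X=\sqrt\gamma Z_0\mathbf 1+\sqrt{1-\gamma}\,Y$, with $Y\sim N(0,\Sigma')$ independent of $Z_0$. Let $z=\Phi^{-1}(u)$ and define
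$$N=\max_j\big(\sqrt{1-\gamma}\,Y_j-z_j\big),\qquad N^*=\sqrt{1-\gamma}\max_{1\le j\le m}Z_j-z^*.$$
Choose $z^*$ so that $\Pr[\sqrt\gamma Z_0+N^*\le0]=U_1$, and set
$$H(U_1)=\Pr[\sqrt\gamma Z_0+N^*\le b].$$
The increasing function $H$ relates the two unmatched fractions in the symmetric market. By Lemma 4.1, we must show $U_2\le H(U_1)$.

Let $D(y)=\Pr[N\le y]-\Pr[N^*\le y]$, and let $\varphi_\gamma$ be the $N(0,\gamma)$ density. Then
$$\int D\varphi_\gamma=0,\qquad U_2-H(U_1)=\int D\,\omega\,\varphi_\gamma,\qquad\text{where }\omega(y)=e^{(by-b^2/2)/\gamma}.$$
By Corollary 4.3, $D(y)\le0$ implies $D(y')\le0$ for all $y'>y$.

If $D\le0$ everywhere, we are done. Otherwise, since $\int D\varphi_\gamma=0$, there is a finite $y_0$ with $D>0$ to its left and $D\le0$ to its right. As $\omega$ is increasing, $D\omega\le\omega(y_0)D$. Integrating gives $U_2\le H(U_1)$.

A $\gamma$-aligned market is $\gamma'$-aligned for every $\gamma'<\gamma$, which proves monotonicity in $\gamma$. Splitting an institution into two halves with identical scores, and dividing its demand evenly, preserves alignment and $\mathcal R$. This proves $\mathcal R_{m,\gamma}\ge\mathcal R_{m+1,\gamma}$. ∎

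## 8 Proofs of results for the effective bias

### 8.1 Proof of Theorem 4.6, part 1

Let $p$ be the point of least norm in the convex hull of $w_1,\dots,w_m$. Then $\langle p,w_j\rangle\ge|p|^2$ for every $j$. Moreover $|p|^2\ge\gamma$, since $|p|^2$ is a weighted average of entries of $\Sigma$.

Put $v=bp/|p|^2$. Then $K(z+b\mathbf 1)\subseteq K(z)+v$ and $|v|\le b/\sqrt\gamma$. By the Gaussian shift inequality [17], translating a set of measure $\Phi(a)$ by $v$ gives a set of measure at most $\Phi(a+|v|)$. Hence $\Delta\le b/\sqrt\gamma$. ∎

### 8.2 Proof of Theorem 4.6, part 2

Let $\mathcal I=\varphi\circ\Phi^{-1}$. Differentiating (8) at $d=0$ gives, for nonsingular $\Sigma$,
$$\mathcal I(P(z))\le\sum_j\partial_jP(z). \tag{10}$$
We improve this when every term on the right is small, using two classical results. Below, $\xi$ and $\xi'$ are independent standard Gaussian vectors.

- *Bobkov's inequality* [2]: for smooth $f$ with values in $[0,1]$, we have $\mathcal I(\mathbb Ef(\xi))\le\mathbb E\sqrt{\mathcal I(f(\xi))^2+|\nabla f(\xi)|^2}$.
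- *Hypercontractivity* [22]: if $E$ has Gaussian measure $q$ and $0<t<1$, then $\Pr[\sqrt t\,\xi+\sqrt{1-t}\,\xi'\in E\mid\xi]$ has second moment at most $q^{2/(1+t)}$.

**Lemma 8.1.** *Let $\Sigma$ be nonsingular with $0\le\Sigma_{jk}\le\gamma$ for $j\ne k$. Put $A_j=\partial_jP(z)$, $A=\sum_jA_j$ and $A_*=\max_jA_j$. For $t\in(0,1)$ and $\kappa=(1-t)/(1+t)$,*
$$\mathcal I(P(z))\le\big(\sqrt\gamma+\sqrt{1-t}\big)A+(1-t)^{-1/4}\big(A_*^{\kappa}A\big)^{1/2}.$$

*Proof.* Use the notation of Lemma 6.2, with $W_t=\sqrt t\,\Sigma^{1/2}\xi$. Let $f(\xi)=P(S_t)$, so that $\mathbb Ef=P(z)$. Define
$$a_j=\frac{\partial_jP(S_t)}{\sqrt{1-t}}=\frac{\varphi(S_{t,j})}{\sqrt{1-t}}\cdot V_{t,j}.$$
The two factors are independent, with means $\varphi(z_j)$ and $A_j/\varphi(z_j)$. Thus $\mathbb Ea_j=A_j$.

The first factor has second moment
$$\frac{e^{-z_j^2/(1+t)}}{2\pi\sqrt{1-t^2}}\le\frac{\varphi(z_j)^{1+\kappa}}{\sqrt{1-t}}.$$
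By (7) and hypercontractivity, the second factor has second moment at most $(A_j/\varphi(z_j))^{1+\kappa}$. Therefore
$$\sum_j\mathbb Ea_j^2\le(1-t)^{-1/2}A_*^\kappa A.$$
Next,
$$|\nabla f|^2=t\,a^\top\Sigma a\le\gamma\Big(\sum_ja_j\Big)^2+\sum_ja_j^2,$$
so $\mathbb E|\nabla f|\le\sqrt\gamma A+(1-t)^{-1/4}(A_*^\kappa A)^{1/2}$. Applying (10) at $S_t$ gives $\mathbb E\,\mathcal I(f)\le\sqrt{1-t}\,A$. Bobkov's inequality bounds $\mathcal I(P(z))$ by the sum of these two expectations. ∎

Now consider the given sequence of markets. We may pass to a subsequence along which $\Delta$ tends to its lower limit, and assume that this limit is finite.

A candidate admitted only by institution $j$ must go there. Hence, with $z=\Phi^{-1}(u)$,
$$e_j:=\Pr[X_j\ge z_j+b,\ X_k<z_k+b\text{ for all }k\ne j]\le c_j/\nu_2,$$
and so $\max_je_j\to0$. From here on we use only this fact and the bounds (2).

We may assume that each $\Sigma$ is nonsingular. Indeed, keep $z$ fixed and mix $\Sigma$ with so little of $\mathrm{Id}$ that $U_1$, $\Delta$ and $\max_je_j$ change by $o(1)$.

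**Small capacities give small derivatives.** Fix $\eta\in(0,b)$ and set $\zeta=(1-\gamma)\eta$. For $y\in[0,b-\eta]$, $x\in[z_j+b,\,z_j+b+\zeta]$ and $k\ne j$,
$$\Sigma_{jk}(x-z_j-y)\le\gamma(2-\gamma)(b-y)\le b-y.$$
Thus $z_k+b-\Sigma_{jk}x\ge z_k+y-\Sigma_{jk}(z_j+y)$. Condition on $X_j=x$ in the definition of $e_j$ and use (3). This gives
$$\partial_jP(z+y\mathbf 1)\le\varphi(z_j+y)\,\min\left\{1,\ \frac{e_j}{\Phi(z_j+b+\zeta)-\Phi(z_j+b)}\right\}.$$
Use the first term of the minimum when $|z_j|$ is large and the second otherwise. The right side then tends to zero, uniformly in $j$ and in $y\in[0,b-\eta]$.

**Integration.** Let $\psi(y)=\Phi^{-1}(P(z+y\mathbf 1))$. This function is increasing, and $\Delta=\psi(b)-\psi(0)$. By (2) and the boundedness of $\Delta$, there is a constant $i_0>0$ with $\mathcal I(P(z+y\mathbf 1))\ge i_0$ on $[0,b]$ along the sequence.

At the point $z+y\mathbf 1$ we have $\psi'(y)=A/\mathcal I(P)$, and $A\ge i_0$ by (10). Dividing Lemma 8.1 by $A$ gives, for fixed $t$,
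$$1/\psi'(y)\le\sqrt\gamma+\sqrt{1-t}+o(1)$$
uniformly on $[0,b-\eta]$. Therefore
$$\liminf\Delta\ge\frac{b-\eta}{\sqrt\gamma+\sqrt{1-t}}.$$
Let $t\to1$ and $\eta\to0$. ∎

## 9 Proofs of results in Section 5

*Proof of Proposition 5.1.* Let $\theta=\beta^\alpha<1$. The function $T$ is concave with $T'(0)=\theta$, so $T(x)\le\theta x$ and $H_m(U)\ge U^\theta$. Hence $\mathcal R_m\le(1-U_1^\theta)/(1-U_1)$. This is bounded away from $1$ on the compact range (2).

For $\gamma\in(0,1)$, the maximum of the $X_j$ tends to infinity in probability. By (2), the common cutoff $z$ tends to infinity as well. The equation $1-\Phi(z+b(z))=\theta(1-\Phi(z))$ forces $b(z)\to0$, because $(1-\Phi(z+d))/(1-\Phi(z))\to0$ for each $d>0$.

The maximum has an independent summand $\sqrt\gamma Z_0$, so its density is at most $(2\pi\gamma)^{-1/2}$. Thus $U_2-U_1\le b(z)/\sqrt{2\pi\gamma}\to0$, and $\mathcal R_{m,\gamma}\to1$ by (2). ∎

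*Proof of Proposition 5.2.* Let $\nu_1=\nu_2=1$. Institution $0$ has capacity $1/4$ and is everyone's first choice. Institutions $1,\dots,n$ share a further $1/4$ equally and are ranked uniformly at random. They use $X_j=\sqrt\gamma Z_0+\sqrt{1-\gamma}Z_j$. In the first market $X_0$ is independent of these variables, and in the second $X_0=Z_0$. The second market has entrywise larger correlations.

The cutoff $z_0$ of institution $0$ is the same in both markets and does not depend on $n$ or $\gamma$. Fix $\gamma\in(0,1)$ with $b/\sqrt\gamma>z_0+b$.

In either market, write the common cutoff of the other institutions as $\sqrt{2(1-\gamma)\log n}+\sqrt\gamma\,t_n$. Recall that $\max_{1\le j\le n}Z_j-\sqrt{2\log n}\to0$ in probability. Up to events of vanishing probability, a candidate therefore meets one of these cutoffs exactly when $Z_0\ge t_n$ if she is in $G_1$, and when $Z_0\ge t_n+b/\sqrt\gamma$ if she is in $G_2$. The bound $U_1\ge1/2$ gives $\liminf t_n\ge0$, and filling the seats requires $\limsup t_n<\infty$.

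In the first market, $G_2$ thus receives a mass of seats at institutions $1,\dots,n$ that is bounded away from zero. In the second, its members rejected by institution $0$ have $Z_0<z_0+b<b/\sqrt\gamma$, so that mass tends to zero. For large $n$, the second market has the smaller ratio. ∎

*Proof of Proposition 5.3.* If $T\equiv0$, then $\mathcal R_k=0$ and there is nothing to prove. Otherwise convexity gives $B(0+)=0$, and $H_k$ extends continuously to $[0,1]$ with $H_k(0)=0$.

With $x=-\frac1k\log U$, we have $H_k'(U)=e^{k(x-T(x))}T'(x)$ almost everywhere. Since $T$ is convex and $0\le T'\le1$, both factors are nondecreasing in $x$. Hence $H_k$ is concave.

Let $U_g(\Lambda)$ be the probability that a member of $G_g$ is rejected by every institution on the list $\Lambda$. Pad $\Lambda$ to length $k$ with coordinates $x_j=0$. Then (9) gives $U_2(\Lambda)\le H_k(U_1(\Lambda))$. If some $u_j$ on the list is zero, both sides vanish. Averaging over $\Lambda$ and applying Jensen's inequality gives $U_2\le H_k(U_1)$. Lemma 4.1 completes the proof. ∎

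## 10 Conclusion, extensions, limitations, and future work

For uniform scores, the two endpoint values found by Kumar and Vishnoi are the extremes over all preferences, capacities and nonnegative Gaussian correlations. With $m$ institutions, $\beta^m$ replaces $\beta^2$. Theorem 4.4 characterizes the score distributions for which each endpoint remains extremal. It also shows that the value of a shared evaluation cannot be judged without knowing the distribution: monoculture is the best design for lognormal scores and the worst for Pareto scores.

The bounds extend to institutions with different curves $B_j$. Since $C$ is monotone, our lower bounds apply with any admissible $B\ge\max_jB_j$, and our upper bound with any admissible $B\le\min_jB_j$.

We assume a continuum of candidates and one Gaussian copula for both groups. The model of [18] has this form at its two endpoints. At intermediate alignment it mixes uniform attributes, which changes the marginals and gives a different copula, so its intermediate formulas are not special cases of ours.

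Two questions remain open. Part 3 of Theorem 4.4 gives only a sufficient condition for monoculture to be worst. Also, we do not know whether Theorem 4.5 holds under the weaker assumption that all correlations are at least $\gamma$, although Theorem 4.6 shows that the two worst cases agree as $m\to\infty$.
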